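# A short proof of the tightness of the asymptotic variances of particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variance in the central limit theorem for the bootstrap particle filter is a function of the observations. Favetto (2012) showed that it remains tight over time when the hidden chain is strongly mixing and the predictive likelihoods satisfy a logarithmic moment condition. We give a short, self-contained proof of this theorem. The variance is a sum of second moments of centred functions linked by a linear recursion, and each step of the recursion contracts the $L^1$ norm. A union bound then gives tightness. The proof needs no theorem on the forgetting of the initial distribution, and it treats prediction and filtering together.

**Key Words:** Hidden Markov model, Particle filter, Asymptotic variance, Tightness, Doeblin condition

**Short title:** Tightness of particle filter variances.

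## 1 Introduction

In a hidden Markov model, a Markov chain $(X_k)$ is seen only through noisy observations $(Y_k)$. Inference on the current state rests on the predictive distribution $\eta_k=\mathcal L(X_k|Y_{0:k-1})$ and the filtering distribution $\pi_k=\mathcal L(X_k|Y_{0:k})$. The bootstrap particle filter approximates both with $N$ simulated particles. For fixed observations, its errors on a bounded function $f$, multiplied by $\sqrt N$, are asymptotically Gaussian, with variances $\Delta_k(f)$ for prediction and $\Gamma_k(f)$ for filtering. The long-term accuracy of the method depends on how these variances behave as $k$ grows.

Bounds uniform in $k$ were obtained under strong mixing assumptions by Del Moral and Guionnet (2001), Chopin (2004) and Künsch (2005). With random observations, an outlier can make the variance large, so it is natural to ask for tightness instead. Del Moral and Jacod (2001b) proved tightness for the linear Gaussian model. Favetto (2012) proved it for strongly mixing chains under a moment condition on the logarithm of the predictive likelihood.

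Later works relax the mixing assumption, with longer proofs and other hypotheses. Whiteley (2013) uses drift conditions that hold uniformly over a set of admissible observations. Douc *et al.* (2014) use a local Doeblin condition and stationary ergodic observations. Del Moral *et al.* (2026) obtain non-asymptotic bounds for time-homogeneous models.

This paper gives a simpler proof of Favetto's theorem. The usual argument splits each term of the variance into two factors. One is controlled by showing that the nonlinear filter forgets its initial distribution, and the other by comparing likelihoods over many time steps. We leave the terms unsplit and estimate them in $L^1(\eta_i)$, where a single one-step inequality suffices.

The ingredients have precedents. Subtracting a minorizing measure is Doeblin's device. Our contraction is a form of the mixing of the time-reversed conditional chain, which Chigansky and Liptser (2004) used for filter stability and Del Moral *et al.* (2010) used for particle smoothing. Schweizer (2012), following Eberle and Marinelli (2013), bounds particle errors through $L^p$ estimates on the same linear recursion, assuming uniformly bounded normalized weights and sufficiently fast mixing. Our union bound is a shortened form of the tightness argument of Del Moral and Jacod (2001b). The contribution here is the observation that the $L^1$ contraction bounds the variance directly.

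Section 2 fixes the setting and puts the two variances in a common form. Section 3 contains the proof. Section 4 compares it with earlier proofs and discusses the moment condition.

## 2 Notations, assumptions and preliminary results

The hidden chain takes values in a measurable space $\mathcal X$, with initial distribution $\eta_0$ and transition kernel $Q$. The density of an observation $y$ given the state $x$ is denoted by $g(y|x)$, and we set $g_k=g(Y_k|\cdot)$. We write $\nu|h|$ for $\int|h|\,d\nu$, and $\mathrm{Var}_\nu(f)=\nu((f-\nu f)^2)$. We assume the following throughout.

**(A)** For some probability measure $\mu$ and constants $0<\epsilon_-\le\epsilon_+<\infty$,
$$\epsilon_-\,\mu\le Q(x,\cdot)\le\epsilon_+\,\mu\qquad\text{for all }x\in\mathcal X.$$

**(B)** The function $g$ is jointly measurable and $0<g\le1$.

Assumption **(A)** is the first part of Favetto's (A2). Assumption **(B)** follows from his (B1)–(B2) with his normalization (1) of the dominating measure. His remaining assumptions on the model (transition densities, continuity, a stationary density) are not needed. Numbered references to his paper follow the preprint of July 3, 2009.

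Define the predictive likelihood and the normalized weight by
$$c_k=\eta_k(g_k)\in(0,1],\qquad G_k=g_k/c_k,$$
so that $\eta_k(G_k)=1$ and $0<G_k\le1/c_k$. The filtering recursions are
$$\pi_k(\varphi)=\eta_k(G_k\varphi),\qquad \eta_{k+1}(\varphi)=\pi_k(Q\varphi)=\eta_k(G_k\,Q\varphi).\tag{1}$$
They define $\eta_k$ and $\pi_k$ for any sequence of observations, whether or not it comes from the model.

Put $\epsilon=\epsilon_-/\epsilon_+\in(0,1]$. By **(A)**, both $Q(x,\cdot)$ and $\eta_{i+1}=\pi_iQ$ lie between $\epsilon_-\mu$ and $\epsilon_+\mu$. Hence
$$\epsilon\,\eta_{i+1}\le Q(x,\cdot)\le\epsilon^{-1}\eta_{i+1}\qquad(x\in\mathcal X,\ i\ge0).\tag{2}$$

The bootstrap filter starts from the empirical measure $\eta_0^N$ of $N$ independent draws from $\eta_0$. It sets $\pi_k^N(\varphi)=\eta_k^N(g_k\varphi)/\eta_k^N(g_k)$, and takes for $\eta_{k+1}^N$ the empirical measure of $N$ conditionally independent draws from $\pi_k^NQ$. Let $L_i\varphi=g_i\,Q\varphi$ and $L_{i,k-1}=L_i\cdots L_{k-1}$, where $L_{k,k-1}$ is the identity.

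**Theorem** (Del Moral and Jacod, 2001a). *Fix the observations and a bounded measurable function $f$. As $N\to\infty$, the variables $\sqrt N(\eta_k^Nf-\eta_kf)$ and $\sqrt N(\pi_k^Nf-\pi_kf)$ converge in law to centred Gaussian variables with respective variances*
$$\Delta_k(f)=\sum_{i=0}^k\frac{\eta_i\big((L_{i,k-1}(f-\eta_kf))^2\big)}{(\eta_iL_{i,k-1}\mathbf 1)^2},\qquad
\Gamma_k(f)=\sum_{i=0}^k\frac{\eta_i\big((L_{i,k-1}(g_k(f-\pi_kf)))^2\big)}{c_k^2\,(\eta_iL_{i,k-1}\mathbf 1)^2}.\tag{3}$$

These are Favetto's $\Delta_{k|k-1:0}(f)$ and $\Gamma_{k|k:0}(f)$. The central limit theorem only explains their interest: below, (3) serves as their definition.

By (1), $\eta_iL_i=c_i\,\eta_{i+1}$, so $\eta_iL_{i,k-1}\mathbf 1=c_i\cdots c_{k-1}$. Each of the two variances is therefore equal to
$$\sum_{i=0}^k\eta_i(h_i^2),\qquad\text{where }h_i=G_i\,Qh_{i+1}\ \text{ for }0\le i<k.\tag{4}$$
Only the terminal function differs:
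$$h_k=f-\eta_kf\ \text{ for }\Delta_k(f),\qquad h_k=G_k(f-\pi_kf)\ \text{ for }\Gamma_k(f).\tag{5}$$

## 3 Tightness of the asymptotic variances

The two propositions of this section hold for every fixed sequence of observations. The first describes one step of the recursion (4).

**Proposition 1.** *Let $h$ be bounded and measurable, with $\eta_{i+1}(h)=0$. Then $h'=G_i\,Qh$ satisfies*
$$\eta_i(h')=0,\qquad \eta_i|h'|\le(1-\epsilon)\,\eta_{i+1}|h|,\qquad \|h'\|_\infty\le\frac{\eta_{i+1}|h|}{\epsilon\,c_i}.$$

*Proof.* The first claim follows from (1). By (2), the measure $Q(x,\cdot)-\epsilon\,\eta_{i+1}$ is nonnegative, so
$$|Qh(x)|=|Qh(x)-\epsilon\,\eta_{i+1}(h)|\le Q|h|(x)-\epsilon\,\eta_{i+1}|h|.\tag{6}$$
Multiply by $G_i(x)$ and integrate against $\eta_i$. By (1), this gives the second claim. The third follows from $G_i\le1/c_i$ and the upper bound in (2). □

**Proposition 2.** *For every bounded measurable $f$ and every $k\ge0$,*
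$$\Delta_k(f)\le S_k\,\mathrm{Var}_{\eta_k}(f),\qquad\Gamma_k(f)\le S_k\,\mathrm{Var}_{\pi_k}(f),$$
*where, with the convention $0^0=1$,*
$$S_k=\frac1\epsilon\sum_{i=0}^k\frac{(1-\epsilon)^{k-i}}{c_i}.$$

*Proof.* Let $\sigma^2$ denote $\mathrm{Var}_{\eta_k}(f)$ in the first case and $\mathrm{Var}_{\pi_k}(f)$ in the second. By (1), the Cauchy–Schwarz inequality and $\max(1,G_k)\le1/c_k$, both terminal functions (5) satisfy
$$\eta_k(h_k)=0,\qquad\eta_k|h_k|\le\sigma,\qquad\eta_k(h_k^2)\le\sigma^2/c_k.\tag{7}$$
Applying Proposition 1 for $i=k-1,\dots,0$ gives $\eta_i|h_i|\le(1-\epsilon)^{k-i}\sigma$ and $\|h_i\|_\infty\le\sigma/(\epsilon c_i)$. Thus, for $i<k$,
$$\eta_i(h_i^2)\le\|h_i\|_\infty\;\eta_i|h_i|\le\sigma^2\,\frac{(1-\epsilon)^{k-i}}{\epsilon\,c_i}.$$
By (7), the final bound also holds for $i=k$. Summing over $i$ in (4) gives the result. □

We can now prove the main result, which is Favetto's Theorem 1. Condition **(C)** is his (B3). The symbols $\mathbf P$ and $\mathbf E$ refer to the law of $(Y_k)$, which is arbitrary.

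**Theorem 1.** *Assume **(A)**, **(B)** and*

**(C)** *for some $\delta>0$,* $\quad K:=\sup_{k\ge0}\mathbf E\,|\log\eta_k(g_k)|^{1+\delta}<\infty.$

*Then $(\Delta_k(f))_{k\ge0}$ and $(\Gamma_k(f))_{k\ge0}$ are tight for every bounded measurable $f$.*

*Proof.* By Proposition 2, both variances are at most $\|f\|_\infty^2S_k$, so it suffices to show that $(S_k)$ is tight. Fix $k\ge0$ and $t>0$. Suppose that $|\log c_{k-j}|\le t+\epsilon j/2$ for all $0\le j\le k$. Since $1-\epsilon\le e^{-\epsilon}$, we then have
$$S_k\le\frac1\epsilon\sum_{j\ge0}e^{-\epsilon j}\,e^{t+\epsilon j/2}=Me^t,\qquad M:=\frac1{\epsilon\,(1-e^{-\epsilon/2})}.$$
A union bound and Markov's inequality therefore give
$$\mathbf P(S_k>Me^t)\le\sum_{j=0}^k\mathbf P\big(|\log c_{k-j}|>t+\epsilon j/2\big)\le\sum_{j\ge0}\frac K{(t+\epsilon j/2)^{1+\delta}}.$$
The last series does not depend on $k$, and it tends to $0$ as $t\to\infty$ by dominated convergence. □

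**Remark.** The tight sequence $(S_k)$ does not depend on $f$. The proof thus gives slightly more than the theorem. The ratio of the particle filter's asymptotic variance to the variance of independent sampling from $\eta_k$ (or $\pi_k$) remains tight after taking the supremum over all bounded $f$ of nonzero variance.

## 4 Discussion and examples

### 4.1 Comparison with earlier proofs

For prediction, the earlier argument starts from the factorization
$$h_i(x)=\frac{L_{i,k-1}\mathbf 1(x)}{\eta_iL_{i,k-1}\mathbf 1}\times\left(\frac{L_{i,k-1}f(x)}{L_{i,k-1}\mathbf 1(x)}-\eta_kf\right).\tag{8}$$
Favetto's proof then has four parts.

1. The second factor is a difference between two predictors with different initial distributions. It is bounded by a forgetting theorem (his Propositions 2 and 3). Following Douc *et al.* (2009), that theorem is proved with two copies of the chain and an expansion into $2^k$ terms.
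2. The first factor is bounded by comparing likelihoods over $k-i$ steps (his Proposition 4).
3. A tightness lemma treats the recent and the remote terms of the resulting sum separately (his Lemma 1).
4. The conclusion is transferred from prediction to filtering (through his Proposition 1).

The shortest alternative we know for the first part is the method of Del Moral and Guionnet (2001). It introduces the Markov kernels
$$\frac{L_j(x,dx')\,L_{j+1,k-1}\mathbf 1(x')}{L_{j,k-1}\mathbf 1(x)},\qquad i\le j<k,$$
represents the predictor through their product, proves a minorization for each of them, and applies Dobrushin's contraction estimate. The first factor of (8) still needs its own bound.

In the present proof, Proposition 1 replaces the first two parts. It involves one time step and the original kernel $Q$, with no second filter and no auxiliary chain. This works because (2) minorizes $Q$ by a multiple of the predictor $\eta_{i+1}$, under which $h_{i+1}$ is already centred. Moreover, the weights $G_i$, however large, integrate to one in the $L^1$ estimate and so never accumulate. The shift $t$ in the union bound removes the case distinction of the third part, and the common form (4) removes the fourth.

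To see the link with the time reversal mentioned in the Introduction, suppose that a backward kernel $B_i$ satisfies $\pi_i(dx)Q(x,dx')=\eta_{i+1}(dx')B_i(x',dx)$. The recursion (4) says that $B_i$ maps the signed measure $h_{i+1}\eta_{i+1}$ to $h_i\eta_i$. The second claim of Proposition 1 is then Doeblin's contraction for $B_i$, with the constant $\epsilon_-/\epsilon_+$ that also appears in Chigansky and Liptser (2004). Inequality (6) proves it without constructing $B_i$.

### 4.2 Checking of (C)

For $k\ge1$, Assumption **(A)** gives $\epsilon_-\mu(g_k)\le c_k\le\epsilon_+\mu(g_k)$. Hence **(C)** holds with a given $\delta$ if and only if
$$\mathbf E\,|\log\eta_0(g_0)|^{1+\delta}<\infty\qquad\text{and}\qquad\sup_{k\ge1}\mathbf E\,|\log\mu(g_k)|^{1+\delta}<\infty.$$
These conditions involve only the marginal law of each observation.

**Example.** Let $\mathcal X\subset\mathbb R$ and $g(y|x)=\exp(-(y-x)^2/2)$, which corresponds to additive standard Gaussian noise. For any probability measure $\nu$ on $\mathcal X$, Jensen's inequality gives
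$$|\log\nu(g_k)|\le\frac12\int(Y_k-x)^2\,\nu(dx)\le Y_k^2+\int x^2\,\nu(dx).$$
Under **(A)**, Theorem 1 therefore applies whenever $\eta_0$ and $\mu$ have finite second moments and $\sup_k\mathbf E|Y_k|^p<\infty$ for some $p>2$.
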